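# The Armijo Threshold for Failure of the Gradient Method on Nonsmooth Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asl and Overton proved that the gradient method fails on $a|x^{(1)}|+\sum_{i=2}^n x^{(i)}$, for every Armijo-Wolfe line search, once the Armijo parameter $c_1$ exceeds $(n-1)/(a^2+n-1)$. We show that this number is a special case of a quantity $\kappa(f)$ defined from the subgradients of any finite convex function $f$. If $c_1>\kappa(f)$, there is an open set of starting points from which all Armijo steplengths lead to a non-optimal limit. The bound is exact whenever the limiting gradients at each non-optimal point lie on a sphere, as they do for generic polyhedral functions and for $\ell_1$-regularized problems. We also determine the starting points from which the standard bracketing line search fails on the function of Asl and Overton, in the parameter range that they left open. Finally, after a small tilt of that function, with $a$ sufficiently large, this line search fails from every starting point for every Armijo parameter.

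## 1 Introduction

The gradient method is often applied to functions that are not differentiable everywhere. A convex function has a gradient at almost every point, so the iteration can usually be carried out, but it may stall far from a minimizer. For smooth functions, the sufficient decrease parameter of the line search has no bearing on whether the method converges. For nonsmooth functions it can decide the outcome, and our aim is to find the value at which the outcome changes.

The inexact line search conditions in common use are due to Goldstein [Gol65], Armijo [Arm66] and Wolfe [Wol69]. Classical examples of convergence to a non-optimal point of a nonsmooth convex function appear in [Wol75] and [HUL93, vol. 1, p. 363]. They were designed with exact line searches in mind.

The work closest to ours is that of Asl and Overton [AO20], who studied
$$f_a(x)=a|x^{(1)}|+\sum_{i=2}^n x^{(i)},\qquad a\ge\sqrt{n-1}.\tag{1}$$
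Let $c_1$ be the Armijo parameter and set $\tau=c_1-(1-c_1)(n-1)/a^2$. They proved that if $\tau>0$, every Armijo-Wolfe line search gives convergent iterates, although $f_a$ is unbounded below. If $\tau\le0$, the longest Armijo steps drive $f_a$ to $-\infty$. For the bracketing line search of [LO13] and a random starting point, they proved failure when $\tau=0$ and success when $\tau\le-1/2$. They left the intermediate range open, suggesting that the failures they observed there might be caused by finite precision.

Later work has concentrated on quasi-Newton methods. Full BFGS succeeds on (1) [XW17], and convergence theorems and counterexamples for other convex functions are given in [Xie26]. Scaled memoryless BFGS with the bracketing line search fails on (1), for every $c_1$, when $a\ge\sqrt{3(n-1)}$ [AO21, AO26]. We know of no result that identifies the threshold for the gradient method beyond the family (1).

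In this paper we treat general convex functions $f:\mathbb R^n\to\mathbb R$. Let $G(x)$ be the set of *limiting gradients* at $x$, that is, limits of gradients at points tending to $x$. This set is compact, and its convex hull is $\partial f(x)$ [Roc70, Theorem 25.6]. Let $w(x)$ be the element of $\partial f(x)$ with least Euclidean norm, and put
$$m(x)=\min\Big\{\sum_i\lambda_i\|g_i\|^2:\ g_i\in G(x),\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_ig_i=w(x)\Big\},$$
where the sums are finite. For non-optimal $x$ define
$$\kappa(x)=\frac{\|w(x)\|^2}{m(x)}\in(0,1],\qquad\text{and let}\qquad \kappa(f)=\inf_{x\text{ non-optimal}}\kappa(x).\tag{2}$$
We say that $f$ satisfies the *sphere condition* if, for each non-optimal $x$, the set $G(x)$ lies on some Euclidean sphere. The center and radius may depend on $x$.

Our main result, Theorem 10, has two parts.

- For every convex $f$, if $c_1>\kappa(f)$, the method fails from an open set of starting points, however the Armijo steps are chosen.
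- Under the sphere condition, if $c_1<\kappa(f)$, suitable Armijo-Wolfe steps succeed from almost every starting point. For polyhedral $f$ this also holds when $c_1=\kappa(f)$.

For (1) we have $\kappa(f_a)=(n-1)/(a^2+n-1)$, so $c_1>\kappa(f_a)$ is the condition $\tau>0$.

Section 2 proves this result. It also gives a criterion for failure from every starting point, which extends that of [AO20] and yields one function on which all line searches fail for all $c_1$. Section 3 concerns the bracketing line search: we settle the range $-1/2<\tau<0$, and show that a tilt of (1) causes failure regardless of $c_1$. Section 4 evaluates the threshold in examples and shows that the sphere condition cannot be dropped. Section 5 describes related theory, and Section 6 concludes.

## 2 Threshold Results Independent of a Specific Line Search

Let $D$ be the set where $f$ is differentiable; its complement has measure zero. For $x_k\in D$ write $g_k=\nabla f(x_k)$. The Armijo and Wolfe conditions for a step $t>0$ are
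$$A(t):\quad f(x_k-tg_k)\le f(x_k)-c_1t\|g_k\|^2,$$
$$W(t):\quad x_k-tg_k\in D\ \text{ and }\ \nabla f(x_k-tg_k)^Tg_k\le c_2\|g_k\|^2 .$$
If $g_k\ne0$, the ratio
$$\rho_k(t)=\frac{f(x_k)-f(x_k-tg_k)}{t\|g_k\|^2}$$
is continuous and nonincreasing, and tends to $1$ as $t\downarrow0$. Condition $A(t)$ says that $\rho_k(t)\ge c_1$, so a shortened Armijo step is again an Armijo step. By convexity,
$$x_k-tg_k\in D\ \text{ and }\ \rho_k(t)\le c_2\quad\Longrightarrow\quad W(t).\tag{3}$$

A *run* is a sequence $x_{k+1}=x_k-t_kg_k$ in $D$ for which every $A(t_k)$ holds. It stops at $x_k$ if $A(t)$ holds there for all $t>0$, and otherwise it is infinite. Stopping means that $x_k$ is optimal or that $f\to-\infty$ along the search ray. A run *succeeds* if it stops or if $f(x_k)\to\inf f$, and otherwise it *fails*. It is an *Armijo-Wolfe run* if every $W(t_k)$ holds too. A *trap* is a nonempty open set from which every run fails.

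We write $B(x,r)$ for a closed ball and $\sigma_K(z)=\max_{v\in K}v^Tz$ for the support function of a compact convex set $K$. Since gradients are locally bounded, the definition of $G$ gives
$$\max_{g\in G(x)}\operatorname{dist}(g,G(\bar x))\to0\quad\text{as }x\to\bar x.\tag{4}$$

The following is in force throughout this section.

**Assumption 1.** The function $f:\mathbb R^n\to\mathbb R$ is convex and nonconstant, and $0<c_1<c_2<1$.

The first lemma extends part of [AO20, Theorem 2]. Alternatives of this kind are familiar for smooth functions [KM96].

**Lemma 1.** *If a run fails, then $\sum_kt_k<\infty$ and $x_k$ converges to a non-optimal point.*

*Proof.* The values $f(x_k)$ decrease to some $f_\infty>\inf f$. By the Armijo condition, the numbers $\Delta_k=t_k\|g_k\|^2$ are summable. Choose $z$ with $\delta=f_\infty-f(z)>0$. Convexity gives $\delta\le\|g_k\|\,\|x_k-z\|$, so
$$\|x_{k+1}-x_k\|=\Delta_k/\|g_k\|\le(\Delta_k/\delta)\|x_k-z\|.$$
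Hence $\|x_k-z\|\le\|x_0-z\|\prod_j(1+\Delta_j/\delta)<\infty$, and $\|g_k\|$ is bounded away from zero. It follows that $\sum t_k\|g_k\|$ and $\sum t_k$ are finite. The limit of $x_k$ has value $f_\infty$. ∎

Asl and Overton obtain their result by summing the Armijo inequalities. We do the same after subtracting a linear function. For $v\in\mathbb R^n$ put $\psi_v(x)=f(x)-v^Tx$. Then $A(t)$ is equivalent to
$$\psi_v(x_k-tg_k)\le\psi_v(x_k)-t\big(c_1\|g_k\|^2-v^Tg_k\big).\tag{5}$$

**Theorem 2.** *Suppose that $\inf f=-\infty$, that $\psi_v$ is bounded below, and that for some $\theta<c_1$,*
$$v^T\nabla f(x)\le\theta\|\nabla f(x)\|^2\quad\text{for all }x\in D.$$
*Then every run fails.*

*Proof.* Convexity and (5) give
$$f(x_0)-f(x_N)\le\sum_{k<N}t_k\|g_k\|^2\le\frac{\psi_v(x_0)-\inf\psi_v}{c_1-\theta}.$$
So $f(x_N)$ is bounded below. The same bound holds with any Armijo step in place of the last one. As no gradient vanishes, the run cannot stop. ∎

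Taking $f=f_a$, $v=(0,1,\dots,1)$ and $\theta=(n-1)/(a^2+n-1)$ recovers [AO20, Corollary 3]. The freedom to choose $v$ also lets us remove the restriction on $c_1$.

**Corollary 3.** *Let $\chi(s)=s$ for $s\ge0$ and $\chi(s)=-\log(1-s)$ for $s<0$. For the convex Lipschitz function $f(x)=|x^{(1)}|+\chi(x^{(2)})$ on $\mathbb R^2$, every run fails, for every $c_1\in(0,1)$.*

*Proof.* We have $\inf f=-\infty$. For $v=(0,c_1)$ the function $\psi_v$ is bounded below, and $v^T\nabla f=c_1\chi'\le\frac{c_1}2(1+\chi'^2)$. Apply Theorem 2 with $\theta=c_1/2$. ∎

For a general function no single $v$ works everywhere, so we look for one that works on part of a subdifferential. By a *face* of a compact convex set $K$ we mean a set obtained from $K$ by passing, finitely many times (possibly none), to the subset on which a linear function is maximized. The next lemma adapts an argument from the theory of completely-S matrices; see Section 5.

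**Lemma 4.** *Let $K$ be compact and convex, let $\ell$ be affine, and let $c>0$. Suppose that $\sigma_K(u)<c\,\ell(u)$ for some $u\in K$. Then there are a face $F$ of $K$ and a point $v\in F$ such that*
$$v^Tg<c\,\ell(g)\quad\text{for all }g\in F.\tag{6}$$

*Proof.* Put $E(v,g)=v^Tg-c\,\ell(g)$, which is affine in each argument. Among the faces $F$ that contain a point $u$ with $E(v,u)<0$ for all $v\in F$, choose one of least dimension.

Suppose that no $v\in F$ satisfies (6). Then $\min_{v\in F}\max_{g\in F}E(v,g)\ge0$. By the minimax theorem there is $u'\in F$ with $E(v,u')\ge0$ for all $v\in F$. In particular $u'\ne u$.

Let $s\ge0$ be the largest number with $u''=u+s(u-u')\in F$. Then
$$E(v,u'')=(1+s)E(v,u)-sE(v,u')<0\quad\text{for all }v\in F.$$
The point $u''$ is on the relative boundary of $F$, so a supporting hyperplane places it in a face of $F$ of smaller dimension. This contradicts the choice of $F$. ∎

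Each face of $\partial f(\bar x)$ describes $f$ approximately on some small ball near $\bar x$.

**Lemma 5.** *Let $F$ be a face of $\partial f(\bar x)$ and let $\varepsilon>0$. There is a ball $B(y,r)\subset B(\bar x,\varepsilon)$ with $r>0$ such that, for all $x\in B(y,r)$,*

*(a) $\operatorname{dist}(g,F)\le2\varepsilon$ for every $g\in\partial f(x)$;*

*(b) $\psi_v(x)\ge\psi_v(y)-\varepsilon r$ for every $v\in F$.*

*Proof.* We first show that there are $y$ and $r$ with $B(y,2r)\subset B(\bar x,\varepsilon)$ and
$$|f(y+z)-f(y)-\sigma_F(z)|\le\varepsilon r\quad\text{for }\|z\|\le2r.\tag{7}$$
Every finite convex function $h$ has the expansion $h(x+z)=h(x)+\sigma_{\partial h(x)}(z)+o(\|z\|)$ [HUL93, Lemma VI.2.1.1]. This gives (7) for $F=\partial f(\bar x)$, with $y=\bar x$.

Suppose the claim holds for $F$ and every $\varepsilon$. Let $F'$ be the subset of $F$ on which $g\mapsto d^Tg$ is maximized, where $\|d\|=1$. Then $F'=\partial\sigma_F(d)$. The expansion of $\sigma_F$ at $d$ gives $\eta\in(0,1/2]$ with
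$$|\sigma_F(d+z)-\sigma_F(d)-\sigma_{F'}(z)|\le\varepsilon\eta/2\quad\text{for }\|z\|\le2\eta.$$
Choose $y,r$ for $F$ with $\varepsilon\eta/4$ in place of $\varepsilon$, and set $y'=y+rd$ and $r'=\eta r$. Then $B(y',2r')\subset B(y,2r)$. For $\|z\|\le2r'$, positive homogeneity of support functions gives
$$|f(y'+z)-f(y')-\sigma_{F'}(z)|\le 2\cdot\frac{\varepsilon\eta r}4+\frac{\varepsilon\eta r}2=\varepsilon r'.$$
By induction, the claim holds for all faces.

Part (b) follows from (7), because $\sigma_F(z)\ge v^Tz$. For (a), let $e$ be any unit vector. By (7) and subadditivity of $\sigma_F$,
$$r\,g^Te\le f(x+re)-f(x)\le r\sigma_F(e)+2\varepsilon r.$$
Hence $g\in F+B(0,2\varepsilon)$. ∎

**Theorem 6.** *Let $\bar x$ be non-optimal, with $\kappa(\bar x)<c_1$. Then every neighborhood of $\bar x$ contains a trap, and the trap can be chosen so that all runs from it remain in that neighborhood.*

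*Proof.* Write $w=w(\bar x)$. The closed convex set
$$C=\operatorname{conv}\{(g,\|g\|^2):g\in G(\bar x)\}+\{0\}\times[0,\infty)$$
contains $(w,m(\bar x))$ but not the lower point $(w,\|w\|^2/c_1)$. A hyperplane strictly separating the latter point from $C$ cannot be vertical. It is therefore the graph of an affine function $\ell$ with
$$\ell(g)\le\|g\|^2\ \text{ on }G(\bar x),\qquad \|w\|^2<c_1\ell(w).$$

Since $w$ has least norm, it minimizes $g\mapsto w^Tg$ over $\partial f(\bar x)$. The set $K$ of all such minimizers is a face containing $w$, and $\sigma_K(w)=\|w\|^2<c_1\ell(w)$. Lemma 4 and compactness give a face $F$ of $\partial f(\bar x)$, a point $v\in F$ and $\delta>0$ with $c_1\ell(g)-v^Tg\ge2\delta$ on $F$.

Let $L$ bound the norms of the subgradients on $B(\bar x,1)$. For $\varepsilon<1$ take $B(y,r)$ from Lemma 5. By (4) and Lemma 5(a), if $\varepsilon$ is small enough then
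$$c_1\|\nabla f(x)\|^2-v^T\nabla f(x)\ge\delta\quad\text{on }D\cap B(y,r).\tag{8}$$
We also take $\varepsilon$ so small that $B(\bar x,\varepsilon)$ lies in the given neighborhood and contains no minimizer, and that
$$\varepsilon\big(1+L(2L+1)/\delta\big)<1.$$

Let $\|x_0-y\|<\varepsilon r$. As $\psi_v$ is $2L$-Lipschitz on $B(\bar x,1)$, we have $\psi_v(x_0)\le\psi_v(y)+2L\varepsilon r$. Consider finitely many Armijo steps from $x_0$ whose polygonal path stays in $B(y,r)$; the final point need not be in $D$. By (5), (8) and Lemma 5(b), the sum $S$ of these steps satisfies
$$\delta S\le(2L+1)\varepsilon r.\tag{9}$$
The path therefore ends within distance $\varepsilon r+LS<r$ of $y$.

If a path of Armijo steps from $x_0$ reached the boundary of $B(y,r)$, we could cut it at the first such point. The shortened last step would still be an Armijo step, contradicting what we have just shown. So every such path stays in the ball. In particular, no run from $x_0$ stops. By (9), each run converges to a point of $B(y,r)$, and this point is non-optimal. ∎

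We turn to the converse. If $G(\bar x)$ lies on the sphere with center $z$ and radius $R$, then $\ell(g)=\|g\|^2-\|g-z\|^2+R^2$ is affine and
$$\ell(g)=\|g\|^2\quad\text{for all }g\in G(\bar x).\tag{10}$$
This is our only use of the sphere condition.

**Lemma 7.** *Let $\bar x$ be non-optimal, let $K=\partial f(\bar x)$, and let $\ell$ be affine and satisfy (10). If $c>0$ and $\sigma_K(u)<c\,\ell(u)$ for some $u\in K$, then every neighborhood of $\bar x$ contains a non-optimal point $x$ with $\kappa(x)<c$.*

*Proof.* Take $F$ and $v$ from Lemma 4, and let $w_F$ be the element of $F$ with least norm. Then
$$\|w_F\|^2\le v^Tw_F<c\,\ell(w_F).$$
For $\varepsilon>0$ take $B(y,r)$ from Lemma 5. Using a penalization in the manner of [BR65], let $x_\varepsilon$ minimize $\psi_{w_F}(x)+2\varepsilon\|x-y\|$ over this ball. By Lemma 5(b), the values on the boundary exceed the value at $y$. So $x_\varepsilon$ is interior, and $\partial f(x_\varepsilon)$ contains a vector within $2\varepsilon$ of $w_F$. Together with Lemma 5(a), this gives
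$$\|w(x_\varepsilon)\|\le\|w_F\|+2\varepsilon,\qquad \operatorname{dist}(w(x_\varepsilon),F)\le2\varepsilon.$$

As $\varepsilon\to0$, every cluster point of $w(x_\varepsilon)$ lies in $F$ and has norm at most $\|w_F\|$. Hence $w(x_\varepsilon)\to w_F\neq0$. Also $x_\varepsilon\to\bar x$, so (4) and (10) give $m(x_\varepsilon)-\ell(w(x_\varepsilon))\to0$. Therefore $\kappa(x_\varepsilon)\to\|w_F\|^2/\ell(w_F)<c$. ∎

To keep the steps from being too short, we use Goldstein's two-sided condition [Gol65]
$$c_1\le\rho_k(t_k)\le c'.\tag{11}$$

**Theorem 8.** *Suppose that $f$ satisfies the sphere condition and that a run satisfying (11) fails, with limit $\bar x$. Then for every $c>c'$, every neighborhood of $\bar x$ contains a non-optimal point $x$ with $\kappa(x)<c$. In particular, if $c'<\kappa(f)$, every run satisfying (11) succeeds.*

*Proof.* Let $K=\partial f(\bar x)$ and let $\ell$ satisfy (10). By Lemma 1 we may define
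$$T_k=\sum_{j\ge k}t_j,\qquad u_k=\frac{x_k-\bar x}{T_k}=\sum_{j\ge k}\frac{t_j}{T_k}\,g_j .$$
The subgradient inequality at $\bar x$ and (11) give
$$\sigma_K(u_k)\le\frac{f(x_k)-f(\bar x)}{T_k}\le c'\sum_{j\ge k}\frac{t_j}{T_k}\|g_j\|^2.\tag{12}$$
By (4) and (10), $\operatorname{dist}(u_k,K)\to0$ and the right side of (12) is $c'\ell(u_k)+o(1)$. A cluster point $u\in K$ of $(u_k)$ therefore satisfies $\sigma_K(u)\le c'\ell(u)$. Since $0\notin K$, we have $\sigma_K(u)\ge\|u\|^2>0$, so $\ell(u)>0$. Thus $\sigma_K(u)<c\,\ell(u)$, and Lemma 7 applies. ∎

Runs satisfying (11) have still to be constructed. Some care is needed, because a search ray can lack a Wolfe step at which $f$ is differentiable [Xie26].

**Lemma 9.** *Let $c_1<c'\le c_2$. Almost every $x_0$ is the starting point of an Armijo-Wolfe run satisfying (11).*

*Proof.* We use Minty's parametrization [Min62]. The map $P=(I+\partial f)^{-1}$ is defined on $\mathbb R^n$ and is $1$-Lipschitz. If $x\in D$ and $y=x+\nabla f(x)$, then $x=P(y)$ and
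$$x-t\nabla f(x)=\Phi_t(y),\qquad\text{where }\Phi_t(y)=(1+t)P(y)-ty.$$
By Rademacher's theorem, $P'(y)$ exists for almost every $y$. For such $y$, $\det\Phi_t'(y)$ is a polynomial in $t$ of degree at most $n$, equal to $1$ at $t=-1$. So $y$ belongs to at most $n$ of the sets $Z_t=\{y:\det\Phi_t'(y)=0\}$. Consequently only countably many $Z_t$ have positive measure. Choose a countable dense set $\mathcal T\subset(0,\infty)$ such that $Z_t$ is null for all $t\in\mathcal T$.

Let $t\in\mathcal T$ and let $N$ be a null set, which we may enlarge to a Borel null set. The area formula [EG92, Section 3.3] gives $\int_{\Phi_t^{-1}(N)}|\det\Phi_t'|=0$, so $\Phi_t^{-1}(N)$ is null. Its image under $P$ is also null, and it contains $\{x\in D:x-t\nabla f(x)\in N\}$. Starting with $N=\mathbb R^n\setminus D$ and iterating, we find that for almost every $x_0$, all finite sequences of gradient steps with steplengths in $\mathcal T$ stay in $D$.

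Fix such an $x_0$. At any iterate where the run does not stop, $\{t:c_1<\rho_k(t)<c'\}$ is nonempty and open. Choose $t_k\in\mathcal T$ in this set. Then $W(t_k)$ holds by (3). ∎

Lemma 9 also shows that Theorem 6 is not vacuous: Armijo-Wolfe runs exist from almost every point of a trap. We can now state the main result.

**Theorem 10.**

*(a) If $c_1>\kappa(f)$, there is a trap.*

*(b) If $f$ satisfies the sphere condition and $c_1<\kappa(f)$, then almost every $x_0$ is the starting point of a successful Armijo-Wolfe run. In particular, there is no trap.*

*(c) If $f$ is polyhedral and satisfies the sphere condition, the conclusion of (b) holds whenever $c_1\le\kappa(f)$, with $t_k$ the longest Armijo step. For such $f$, a trap exists if and only if $c_1>\kappa(f)$.*

*Proof.* Part (a) follows from Theorem 6. For (b), choose $c_1<c'<\min(c_2,\kappa(f))$ and apply Lemma 9 and Theorem 8.

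For (c), write $f=\max_if_i$, with finitely many affine pieces $f_i$ having gradients $h_i$. Let $x\in D$ be a point at which the run does not stop, and let $f_j$ be active at $x$. Let $t$ be the longest Armijo step, and let $f_i$ agree with $f$ on the search ray just beyond $x-th_j$. The Armijo condition holds with equality at $t$ and fails beyond it, so
$$\gamma=c_1\|h_j\|^2-h_i^Th_j>0,\qquad t=\frac{f_j(x)-f_i(x)}{\gamma}.$$
The next iterate is thus the image of $x$ under one of finitely many affine maps. The determinant of this map is
$$1-\frac{(h_j-h_i)^Th_j}{\gamma}=\frac{(c_1-1)\|h_j\|^2}{\gamma}\ne0.$$
Hence, for almost every $x_0$, all the iterates lie in $D$. By (3) they form an Armijo-Wolfe run, with $\rho_k(t_k)=c_1$.

Suppose this run fails, and use the notation of the proof of Theorem 8. Near $\bar x$ we have $f(x)=f(\bar x)+\sigma_K(x-\bar x)$, and all gradients belong to $G(\bar x)$. So for large $k$, (12) holds with equalities and $c'=c_1$, giving $\sigma_K(u_k)=c_1\ell(u_k)$ with $u_k\in K$.

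Because $x_k\in D$, the only maximizer of $v\mapsto v^Tu_k$ on $K$ is $g_k$. The Wolfe condition gives $g_{k+1}\ne g_k$. Therefore $u=(u_k+u_{k+1})/2$ satisfies $\sigma_K(u)<c_1\ell(u)$. Lemma 7 now gives $\kappa(f)<c_1$, a contradiction. ∎

Without the sphere condition, (12) still gives $\|w(\bar x)\|^2\le c'\max_{g\in G(\bar x)}\|g\|^2$. So the conclusion of (b) holds for every convex $f$ when
$$c_1<\inf_{x\text{ non-optimal}}\ \frac{\|w(x)\|^2}{\max_{g\in G(x)}\|g\|^2}.\tag{13}$$
The right side is positive for polyhedral $f$. Hence no polyhedral function has the property in Corollary 3.

## 3 Additional Results for the Armijo-Wolfe Bracketing Line Search

Theorem 10 describes what the best choice of steps can achieve. We now ask whether the standard line search of [LO13], which is the one used in [AO20], does as well.

**Algorithm 1 (bracketing line search).** Set $\alpha=0$, $\beta=\infty$ and $t=1$, and repeat the following steps.

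1. If $A(t)$ fails, set $\beta=t$. Otherwise, if $W(t)$ fails, set $\alpha=t$. Otherwise return $t$.
2. Set $t=(\alpha+\beta)/2$ if $\beta<\infty$, and $t=2\alpha$ if not.

We allow the two slopes in (1) to differ.

**Assumption 2.** We have $n\ge2$, $0<c_1<c_2<1$ and
$$f(x)=\max\big(p\,x^{(1)},-q\,x^{(1)}\big)+\sum_{i=2}^nx^{(i)},\qquad p,q>0,\quad \nu=\frac{n-1}{pq}\le1.$$
The starting point is arbitrary subject to $x_0^{(1)}\ne0$, and Algorithm 1 generates the steps.

Here $\kappa(f)=\nu/(1+\nu)$. Put $\tau=c_1-(1-c_1)\nu$, which has the sign of $c_1-\kappa(f)$ and agrees with the earlier definition when $p=q=a$. Let $(p_k,q_k)$ equal $(p,q)$ if $x_k^{(1)}>0$ and $(q,p)$ otherwise. Define
$$y_k=\frac{|x_k^{(1)}|}{p_k},\qquad \varphi_k=\frac{\big(1-(1-c_1)\nu\big)q_k+c_1p_k}{p+q}\in(0,1).\tag{14}$$
For $p=q$, the next lemma is contained in [AO20, Section 2].

**Lemma 11.** *$W(t)$ holds if and only if $t>y_k$, and $A(t)$ holds if and only if $t\le y_k/\varphi_k$. Moreover $\varphi_k+\varphi_{k+1}=1+\tau$, and the run fails if and only if $\sum t_k<\infty$.*

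*Proof.* The search ray meets the hyperplane $x^{(1)}=0$ at $t=y_k$. Before this the gradient is unchanged. After it the slope of $f$ along the ray is $pq-(n-1)\ge0$. This proves the first claim, and shows that the sign of $x_k^{(1)}$ alternates.

For $t\le y_k$ the Armijo condition holds. For $t>y_k$ it reads
$$p_k(p+q)y_k-(pq-n+1)\,t\ge c_1t\,(p_k^2+n-1),$$
which is $\varphi_kt\le y_k$. The identity for $\varphi_k+\varphi_{k+1}$ follows from (14) and the alternation. Finally, $f(x_k)-f(x_{k+1})$ lies between two fixed positive multiples of $t_k$. ∎

The acceptable steps form an interval of positive length that always lies in the bracket, so Algorithm 1 terminates.

We first treat the function (1). The outcome depends on the binary expansion of $y_0$; binary expansions also govern BFGS on the absolute value function [LO13]. Write $\langle s\rangle$ for the distance from $s$ to the nearest integer.

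**Theorem 12.** *Let $p=q=a$ and $\tau<0$. The run fails if and only if $y_0=|x_0^{(1)}|/a$ is not an integer and*
$$\langle2^jy_0\rangle<\frac{1+\tau}2\quad\text{for all }j\ge0.\tag{15}$$

*Proof.* Here $\varphi_k=\varphi=(1+\tau)/2<1/2$ and $y_{k+1}=t_k-y_k>0$. As in [AO20, Lemma 6 and Theorem 8], the steps are powers of two:

- If $y_k\ge1$, then $t_k$ is the least power of two exceeding $y_k$. It satisfies the Armijo condition because it is at most $2y_k$.
- If $y_k<1$, then $t_k$ is the largest power of two not exceeding $\min(1,y_k/\varphi)$. It satisfies the Wolfe condition because it either equals $1$ or exceeds $y_k/(2\varphi)$.

If $y_0$ is an integer, so is every $y_k$. Then $t_k\ge2$ for all $k$ and the run succeeds. Otherwise, whenever $2^{i-1}<y_k<2^i$ with $i\ge1$, we have $y_{k+1}<2^{i-1}$ and $y_{k+1}\equiv-y_k\pmod1$. These steps do not affect (15), so we may assume $0<y_0<1$.

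Say that the index $k$ is *at level $j$* if
$$y_k<2^{-j},\qquad t_k\le2^{-j},\qquad 2^jy_k\equiv\pm2^jy_0\pmod 1.$$
The index $0$ is at level $0$. If an index $k$ satisfies this congruence and $y_k<\varphi2^{-j}$, then it is at level $j+1$, since $t_k\le y_k/\varphi<2^{-j}$.

Now let $k$ be at level $j$ and put $z=2^jy_k$, so that $\min(z,1-z)=\langle2^jy_0\rangle$. There are three cases.

(i) If $z<\varphi$, then $k$ is at level $j+1$.

(ii) If $z>1-\varphi$, then $t_k=2^{-j}$ and $y_{k+1}=(1-z)2^{-j}<\varphi2^{-j}$. So $k+1$ is at level $j+1$.

(iii) If $\varphi\le z\le1-\varphi$, then $t_k=2^{-j}$ and $y_k/t_k\in[\varphi,1-\varphi]$. Hence $y_{k+1}/t_k\in[\varphi,1-\varphi]$. This gives $t_k\le t_{k+1}\le1$ and $y_{k+1}/t_{k+1}\in[\varphi,1-\varphi]$. By induction the steps never decrease again, and the run succeeds.

If (15) is violated, case (iii) occurs at the first offending $j$. If (15) holds, case (iii) never occurs and we pass through every level. The index then tends to infinity, since $0<y_k<2^{-j}$ at level $j$. It advances only in case (ii), at most once per level, so $\sum t_k\le\sum_j2^{-j}<\infty$. ∎

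Condition (15) describes orbits of the doubling map that avoid an interval. Let $a_*=0.412454\ldots$ be the Thue-Morse constant. Glendinning and Sidorov [GS15, Definition 3.6 and Theorem 3.8] show that
$$J(b)=\{s\in[0,1]:\langle2^js\rangle\le b\text{ for all }j\ge0\}$$
is countable for $b<a_*$ and has positive Hausdorff dimension for $b>a_*$.

**Corollary 13.** *Let $p=q=a$ and $\tau<0$, and let $Y$ be the set of $y_0>0$ for which the run fails.*

*(a) $Y$ has measure zero. Thus $f(x_k)\to-\infty$ for almost every $x_0$.*

*(b) $Y$ is empty if and only if $\tau\le-1/3$.*

*(c) $Y$ is countable if $\tau<2a_*-1\approx-0.17509$, and has positive Hausdorff dimension if $\tau>2a_*-1$.*

*Proof.* Let $\varphi=(1+\tau)/2$. By Borel's normal number theorem, $(2^jy_0)$ is dense modulo one for almost every $y_0$. This proves (a).

If $\tau>-1/3$, then $1/3\in Y$. Suppose instead that $\tau\le-1/3$ and $y_0\in Y$. The positive number $\langle2^jy_0\rangle$ doubles as long as it is at most $1/4$, so by (15) it eventually lies in $(1/4,1/3)$. The next value is $1-2\langle2^jy_0\rangle>1/3$, contradicting (15). This proves (b).

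Part (c) follows because (15) has period one in $y_0$, and $J(b)\cap(0,1)\subset Y\cap(0,1)\subset J(\varphi)$ for all $b<\varphi$. ∎

This confirms the explanation proposed in [AO20, Section 4] for the failures observed with $\tau<0$. The proof of Theorem 12 says more. If $y_0$ is not an integer and $j$ is the first index violating (15), then the smallest step of the run is exactly $2^{-j}$. So a successful run is cut short by a limit of $N$ bisections exactly when $j>N$.

On (1), therefore, Algorithm 1 attains the threshold of Theorem 10. This depends on the symmetry of the two slopes, as we see by starting the sum in (1) at $i=1$.

**Theorem 14.** *Let $a\ge14$ and $a>n$, and let*
$$f(x)=a|x^{(1)}|+\sum_{i=1}^nx^{(i)}.$$
*For all $0<c_1<c_2<1$ and all $x_0$ with $x_0^{(1)}\ne0$, the iterates generated with Algorithm 1 converge R-linearly to a point $\bar x$ with $\bar x^{(1)}=0$, although $\inf f=-\infty$.*

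*Proof.* Here $p=a+1$ and $q=a-1$. Put $R=p/q$. Since $a\ge14$, we have $R^2\le225/169<4/3$. Since $a>n$, we have $\nu<1/p$, and (14) gives
$$\varphi_k\ge\frac{(1-\nu)q}{p+q}>\frac ap\cdot\frac q{2a}=\frac1{2R}>\frac13 .\tag{16}$$

Let $s_k=p_kt_k=|x_k^{(1)}|+|x_{k+1}^{(1)}|$. It suffices to show that $s_k$ decreases geometrically. Lemma 11 gives $\varphi_ks_k\le|x_k^{(1)}|$. Adding two consecutive inequalities, as is done for memoryless BFGS in [AO21, Corollary 3.5], we obtain
$$\frac{s_{k+1}}{s_k}\le\frac{1-\varphi_k}{\varphi_{k+1}}=1-\frac{\tau}{\varphi_{k+1}}.\tag{17}$$
If $\tau>0$, the right side is at most $1-\tau$ and we are done.

Suppose $\tau\le0$. Then $-\tau<\nu<1/p$, so (16) and (17) give
$$s_{k+1}/s_k<1+2R/p=R.\tag{18}$$
Also $\varphi_k=1+\tau-\varphi_{k+1}<2/3$.

We claim that every step has the form $2^j$ or $3\cdot2^j$ with $j\in\mathbb Z$. If the initial doubling or halving does not produce an acceptable step, it produces a bracket $[2^j,2^{j+1}]$ with $2^j\le y_k$ and $2^{j+1}>y_k/\varphi_k>\frac32y_k$. The midpoint $3\cdot2^{j-1}$ lies in $(\frac98y_k,\frac32y_k]$, so it is accepted. This proves the claim.

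Hence $t_{k+1}/t_k$ is equal to $1$, or is at least $4/3>R^2$, or is at most $3/4<R^{-2}$. As $s_{k+1}/s_k=R^{\pm1}t_{k+1}/t_k$, this last ratio is either at least $R$ or at most $1/R$. By (18), $s_{k+1}\le s_k/R$. ∎

When $c_1\le(n-1)/(a^2+n-2)$, the failure in Theorem 14 is due to Algorithm 1 itself. By Theorem 10(c), the longest Armijo steps would succeed from almost every starting point.

## 4 Examples

The sphere condition holds in the following cases.

- $f$ is a maximum of finitely many differentiable convex functions whose active gradients are affinely independent at each non-optimal point. Affinely independent points always lie on a sphere.
- $f(x)=\max_i(h_i^Tx+b_i)$, with the vector $b$ outside a finite union of hyperplanes. Indeed, if $\sum\mu_i=0$ and $\sum\mu_ih_i=0$ over a set of active pieces, then $\sum\mu_ib_i=0$. It suffices to exclude one such equation for each affinely dependent subset.
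- $f=s+h$, where $s$ and $h$ are convex, $s$ is differentiable, and $\|\nabla h\|$ is constant wherever $\nabla h$ exists. The sphere is centered at $\nabla s(x)$. This covers positive multiples of the $\ell_1$, $\ell_2$, $\ell_\infty$, nuclear and spectral norms.

For instance, for $f=s+\lambda\|\cdot\|_1$ a coordinatewise calculation gives
$$m(x)=\|w(x)\|^2+\sum_{i:\,x^{(i)}=0}\max\big(0,\lambda^2-(\partial_is(x))^2\big).$$
Suppose that $f$ has a unique minimizer $x_*\ne0$, with a zero coordinate $i$ at which $|\partial_is(x_*)|<\lambda$. Then $\kappa((1+\varepsilon)x_*)\to0$ as $\varepsilon\downarrow0$. So $\kappa(f)=0$, and there are traps for every $c_1$.

Next we consider Nesterov's function
$$\hat f(x)=\max\{|x^{(1)}|,\ |x^{(i)}-2x^{(i-1)}|,\ i=2,\dots,n\},$$
which is studied numerically in [AO20, Section 6].

**Theorem 15.** *The function $\hat f$ has a trap if and only if*
$$c_1>\frac1{4^{n+1}-2^{n+4}+5n+12}.$$

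*Proof.* Write $\hat f(x)=\|Mx\|_\infty$. At $x\ne0$, the active gradients are signed copies of distinct rows of the invertible matrix $M$. So Theorem 10(c) applies, and it remains to compute $\kappa(\hat f)$.

Let $\Gamma=MM^T$, with diagonal $d=(1,5,\dots,5)^T$. Then $\Gamma=5I-Q$, where $Q$ is symmetric and entrywise nonnegative. Since $\Gamma$ is positive definite, the spectral radius of $Q$ is less than $5$. For any principal submatrix $\Gamma_J$, the Neumann series therefore gives $0\le(\Gamma_J)^{-1}\le(\Gamma^{-1})_J$ entrywise.

Fix $x\ne0$ and write $w=w(x)$ as a convex combination of the active gradients. Let $J$ index the positive weights $\lambda_J$, and let $S$ be the diagonal matrix of the corresponding signs. Each of these gradients has inner product $\|w\|^2$ with $w$, so $S\Gamma_JS\lambda_J=\|w\|^2\mathbf 1$. Hence
$$\frac1{\kappa(x)}=\frac{d_J^T\lambda_J}{\|w\|^2}=d_J^TS(\Gamma_J)^{-1}S\mathbf 1\le d^T\Gamma^{-1}\mathbf 1.$$
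Equality holds at $x=M^{-1}\mathbf 1$. There all rows are active with positive sign, and the weights are proportional to the positive vector $\Gamma^{-1}\mathbf 1$. Finally,
$$d^T\Gamma^{-1}\mathbf 1=(M^{-1}d)^T(M^{-1}\mathbf 1)=\sum_{i=1}^n(3\cdot2^i-5)(2^i-1)=4^{n+1}-2^{n+4}+5n+12.\qquad∎$$

The value $c_1=10^{-6}$ used in [AO20] is thus above the threshold for every $n\ge9$. For their choice $n=100$, the threshold is about $1.6\times10^{-61}$.

Our last example shows that Theorem 10(b) needs some hypothesis such as the sphere condition. Let $e_1,e_2,e_3\in\mathbb R^2$ be unit vectors with sum zero. On $\mathbb R^2\times\mathbb R$ define
$$f(u,s)=h(u)+\frac s6,\qquad h(u)=\max_i\max\Big(e_i^Tu,\ -\frac23e_i^Tu\Big).\tag{19}$$

**Theorem 16.** *For (19) we have $\kappa(f)=1/17$, but every run fails when $c_1=1/18$.*

*Proof.* Note that $h(u)\ge\|u\|/2$. At $u\ne0$, all subgradients of $h$ therefore have norm between $1/2$ and $1$, so $\kappa\ge1/4$. At $u=0$ all six slopes are limiting gradients of $h$. There $w=(0,1/6)$ and $m=4/9+1/36$, so $\kappa=1/17$.

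Let $c_1=1/18$ and put $V(u)=36h(u)+\|u\|$. For a step $u'=u-t\nabla h(u)$, the Armijo condition reads
$$36\big(h(u')-h(u)\big)\le\begin{cases}-19t/18&\text{if }\nabla h(u)=e_i,\\ \phantom{-1}t/18&\text{if }\nabla h(u)=-\frac23e_i.\end{cases}$$
In the first case $\|u'\|\le\|u\|+t$, so $V$ decreases by at least $t/18$.

In the second case put $H=-e_i^Tu>0$ and $L=2t/3$, so that $h(u)=2H/3$. Then
$$L-H=e_i^Tu'\le h(u')\le\frac{2H}3+\frac L{432},$$
which gives $L\le7H/4$. Hence $\|u'\|^2-\|u\|^2=L(L-2H)\le-LH/4$. Since $\|u'\|\le\|u\|\le4H/3$, it follows that $\|u'\|-\|u\|\le-3L/32=-t/16$. So $V$ decreases by at least $t/16-t/18=t/144$.

Every sequence of Armijo steps thus has sum at most $144V(u_0)$. The gradients are bounded and $\inf f=-\infty$, so every run fails. ∎

## 5 Relationship with Results for Subgradient Methods and Complementarity Problems

The convergence theory of the subgradient method relies on steps with a divergent sum [Sho85]. Asl and Overton observed that failure on (1) amounts to the Armijo condition forcing the sum to be finite. Lemma 1 shows that a failing run has summable steps on every convex function.

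The ratio (2) has an informal interpretation in these terms, which was not used in the proofs. Many short steps near $x$ have average direction close to $-w(x)$, and so reduce $f$ by about $\|w(x)\|^2$ per unit of total steplength. The Armijo condition demands $c_1$ times the average of $\|g_k\|^2$, which is about $c_1m(x)$ or more. When $c_1>\kappa(x)$, this demand cannot be met for long.

Lemma 4 comes from a different subject. A square matrix $E$ is an S-matrix if $E\lambda>0$ for some $\lambda\ge0$. It is completely-S if all its principal submatrices are S-matrices. This class arises in linear complementarity [Cot80] and in the study of reflected Brownian motion, and it is closed under transposition [RW88].

When $K$ is a simplex with vertices $h_i$ at which $\ell(h_i)=\|h_i\|^2$, Lemma 4 follows from that closure property and the minimax theorem, applied to $E_{ij}=h_i^Th_j-c\|h_j\|^2$. Our proof carries the matrix argument over to general compact convex sets.

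## 6 Concluding Remarks

Asl and Overton asked whether a small Armijo parameter is the appropriate choice for nonsmooth functions. For their function (1) it is: the bracketing line search succeeds almost surely for every $c_1$ below their bound. In general, the required value is $\kappa(f)$ or less, and this can be exponentially small in $n$, or zero. Even when it is positive, Theorem 14 shows that the usual line search may fail for every $c_1$.

Three questions remain open. Without the sphere condition we have only the lower bound (13) and the upper bound $\kappa(f)$, and Theorem 16 shows that the latter need not be the threshold. For nonpolyhedral functions we have not settled the case $c_1=\kappa(f)$. Finally, Theorem 6 does not estimate the size of the set of starting points whose runs enter a trap.

## References

[AO20] A. Asl and M. L. Overton. Analysis of the gradient method with an Armijo-Wolfe line search on a class of non-smooth convex functions. *Optim. Methods Softw.* 35 (2020), 223–242. Numbering follows arXiv:1711.08517.

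[AO21] A. Asl and M. L. Overton. Analysis of limited-memory BFGS on a class of nonsmooth convex functions. *IMA J. Numer. Anal.* 41 (2021), 1–27.

[AO26] A. Asl and M. L. Overton. Memoryless BFGS on a nonsmooth convex function: two new results. arXiv:2611.10284, 2026.

[Arm66] L. Armijo. Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific J. Math.* 16 (1966), 1–3.

[BR65] A. Brøndsted and R. T. Rockafellar. On the subdifferentiability of convex functions. *Proc. Amer. Math. Soc.* 16 (1965), 605–611.

[Cot80] R. W. Cottle. Completely-Q matrices. *Math. Programming* 19 (1980), 347–351.

[EG92] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions.* CRC Press, 1992.

[Gol65] A. A. Goldstein. On steepest descent. *SIAM J. Control* 3 (1965), 147–151.

[GS15] P. Glendinning and N. Sidorov. The doubling map with asymmetrical holes. *Ergodic Theory Dynam. Systems* 35 (2015), 1208–1228. Numbering follows arXiv:1302.2486.

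[HUL93] J.-B. Hiriart-Urruty and C. Lemaréchal. *Convex Analysis and Minimization Algorithms.* Springer, 1993.

[KM96] K. C. Kiwiel and K. Murty. Convergence of the steepest descent method for minimizing quasiconvex functions. *J. Optim. Theory Appl.* 89 (1996), 221–226.

[LO13] A. S. Lewis and M. L. Overton. Nonsmooth optimization via quasi-Newton methods. *Math. Program.* 141 (2013), 135–163.

[Min62] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29 (1962), 341–346.

[Roc70] R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.

[RW88] M. I. Reiman and R. J. Williams. A boundary property of semimartingale reflecting Brownian motions. *Probab. Theory Related Fields* 77 (1988), 87–97.

[Sho85] N. Z. Shor. *Minimization Methods for Non-Differentiable Functions.* Springer, 1985.

[Wol69] P. Wolfe. Convergence conditions for ascent methods. *SIAM Rev.* 11 (1969), 226–235.

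[Wol75] P. Wolfe. A method of conjugate subgradients for minimizing nondifferentiable functions. *Math. Programming Stud.* 3 (1975), 145–173.

[Xie26] Y. Xie. BFGS on convex nonsmooth functions: convergence and failure. arXiv:2611.39599, 2026.

[XW17] Y. Xie and A. Wächter. On the convergence of BFGS on a class of piecewise linear non-smooth functions. arXiv:1712.08571, 2017.
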